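# Gaussian Process Thompson Sampling Can Have Nearly Linear Regret for Matérn and Squared Exponential Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process Thompson sampling (GP-TS) when the reward function is a fixed element of a reproducing kernel Hilbert space. The known guarantees inflate the posterior variance, and for Matérn kernels they are far from the minimax rate. It has been open whether the algorithm or its analysis is responsible. We show that the algorithm is. Consider a Matérn kernel of smoothness $\nu>2$ in dimension $d\ge6$, or the squared exponential kernel in dimension $d\ge18$. For no $\alpha>0$ does GP-TS with the exact posterior have regret $\mathrm O(T^{1-\alpha})$ uniformly over finite subsets of the cube and functions of norm at most one. For these Matérn kernels, the same holds under every regular subpolynomial inflation schedule, and no regular schedule attains the minimax exponent.

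## 1 Introduction

The kernelized bandit problem is a standard model for optimizing a smooth function from noisy evaluations (Srinivas et al., 2010). A learner repeatedly chooses a point in a compact set and observes the function value there with noise. The learner is evaluated by the regret, which is the cumulative shortfall from the maximum value.

The problem has a *Bayesian* and a *frequentist* formulation. In the former, the function is drawn from a Gaussian process. In the latter, which is our subject, it is an arbitrary element of a ball in the reproducing kernel Hilbert space (RKHS). For the Matérn kernel, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithmic factors. The lower bound is due to Scarlett et al. (2017), and elimination algorithms attain it (Valko et al., 2013; Vakili et al., 2021a; Li and Scarlett, 2022).

GP-TS plays the maximizer of a function drawn from the posterior. Its Bayesian regret is $\tilde{\mathrm O}(\sqrt{\gamma_TT})$, where $\gamma_T$ is the maximal information gain (Russo and Van Roy, 2014). In the frequentist formulation, Chowdhury and Gopalan (2017) obtained $\tilde{\mathrm O}(\gamma_T\sqrt T)$ after multiplying the posterior variance by a factor of order $\gamma_t$. Roy et al. (2026) interpreted this inflation through fractional posteriors. Vakili et al. (2021b) asked whether the suboptimal bounds for GP-TS and its optimistic counterpart GP-UCB reflect a real defect of the algorithms.

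Several negative results are related to this question. Lattimore (2023) showed that confidence bounds for adaptive regression cannot be improved in general, using designs that are not generated by GP-TS. Hamidi and Bayati (2020) and Zhang and Combes (2021) gave linear and combinatorial bandits on which Thompson sampling fails for a time exponential in the dimension. These examples choose the features freely and need the dimension to grow with $T$. On the positive side, inflation is unnecessary for linear bandits with smooth, strongly convex action sets (Abeille et al., 2025).

We answer the question for GP-TS with standard kernels in a fixed dimension. The worst-case regret exponent of exact GP-TS equals one, although the likelihood and the kernel are correctly specified. For Matérn kernels, we also prove that tuning the inflation cannot recover the minimax rate.

## 2 Preliminaries

Let $k$ be a Matérn or squared exponential kernel on $\mathbb R^d$, with any fixed amplitude and length scale, and let $\mathcal H$ be its RKHS. For the Matérn kernel of smoothness $\nu$, $\mathcal H$ is the Sobolev space $\mathsf H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Wendland, 2005, Chapter 10).

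An instance consists of a finite action set $\mathcal X\subset[-1,1]^d$ and a function $f$ with $\|f\|_{\mathcal H}\le1$. In round $t$, the learner plays $X_t\in\mathcal X$ and observes $f(X_t)+\eta_t$, where the $\eta_t$ are independent standard normal variables. We define
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(X_t)\Big),\qquad \mathcal R(T)=\sup_{\mathcal X,f}\mathbb E[\mathrm{Reg}(T)].
$$

**Definition 1 (Regular schedule).** A deterministic sequence $v_t\ge1$ is *regular* if it is nondecreasing and $v_t/t$ is eventually nonincreasing. It may depend on $k$ and $d$, but not on the instance.

**Notation.** We generate the noise from a separate i.i.d. sequence for each action $x$, with partial sums $S_x(j)$. Let $N_x(t)$ be the number of plays of $x$ before round $t$. Put $B_x=S_x(N_x)$ and $G_x=B_x/\sqrt{N_x}$, with $G_x=0$ if $N_x=0$. We omit the round when it is clear. We write $\|\theta\|_P^2=\theta^\top P\theta$, and $\|\cdot\|$ is the Euclidean or operator norm. The upper tail of the standard normal law is $Q$. Positive constants $c,C$ may change from line to line.

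## 3 Thompson Sampling for Kernelized Bandits

GP-TS uses the prior $g\sim\mathrm{GP}(0,k)$. Take any linear coordinates $\theta$ for the vector $(g(x))_{x\in\mathcal X}$, so that $g(x)=\phi_x^\top\theta$. Let $P$ be the prior precision matrix of $\theta$, and let $\theta^f$ represent $f$. Then $\|\theta\|_P$ is the smallest RKHS norm of a function with coordinates $\theta$.

The posterior in round $t$ has precision $V_t=P+\sum_xN_x\phi_x\phi_x^\top$. Its mean $\mu_t$ minimizes
$$
\|\theta\|_P^2+\sum_x\Big(\sqrt{N_x}\,\big(\phi_x^\top\theta-f(x)\big)-G_x\Big)^2. \tag{1}
$$
The algorithm draws $\tilde\theta_t\sim\mathcal N(\mu_t,v_tV_t^{-1})$ and plays the maximizer of $g_t(x)=\phi_x^\top\tilde\theta_t$. *Exact* GP-TS is the case $v_t=1$.

We realize the draw by local perturbations (Papandreou and Yuille, 2010). In each round, take independent $\xi^P\sim\mathcal N(0,P)$ and $Z_x\sim\mathcal N(0,1)$, and set
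$$
\xi=\xi^P+\sum_x\sqrt{N_x}Z_x\phi_x,\qquad \tilde\theta=\mu+\sqrt v\,V^{-1}\xi .
$$
Multiplying by $V$ gives
$$
\sum_x\phi_x\Big(B_x+\sqrt{vN_x}\,Z_x-N_x\big(g_t(x)-f(x)\big)\Big)=F,\qquad F:=P\tilde\theta-\sqrt v\,\xi^P. \tag{2}
$$
When $F$ is small, GP-TS behaves like Thompson sampling with independent actions and a flat prior.

## 4 Theoretical Analysis

### 4.1 Regret Lower Bounds

**Theorem 1 (Nearly linear regret).** *Let $(v_t)$ be regular, and assume one of the following.*

1. *The kernel is Matérn with $\nu>2$, $d\ge6$, and $v_t=t^{\mathrm o(1)}$.*
2. *The kernel is squared exponential, $v_t=\mathrm O(\log^\kappa t)$ for some $\kappa\ge0$, and $d>16\kappa+17$.*

*Then GP-TS satisfies*
$$
\limsup_{T\to\infty}\frac{\log\mathcal R(T)}{\log T}=1 .
$$

*Remark.* The hard instance depends on the horizon. For exact GP-TS, it has only polylogarithmically many actions.

Larger inflation causes too much exploration, which leads to the second result.

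**Theorem 2 (No regular schedule is minimax optimal).** *For a Matérn kernel with $\nu>2$ and $d\ge6$, GP-TS with any regular schedule satisfies*
$$
\limsup_{T\to\infty}\frac{\log\mathcal R(T)}{\log T}>\frac{\nu+d}{2\nu+d}.
$$

Theorem 1 is proved in Appendices B and C, and Theorem 2 in Appendix D.

### 4.2 Technical Difficulties of the Analysis

We outline the argument informally. The optimal action $x_*$ lies very close to a slightly worse action $x_0$, so the choice between them depends on a slope. The posterior infers this slope from many suboptimal actions, which we call *probes*. Adaptive sampling biases sample means downward (Nie et al., 2018). Like Hamidi and Bayati (2020), we add up many small biases until the posterior is confident of the wrong sign.

The first difficulty is that the biases cancel to leading order. A probe with gap $\delta$ has bias about $-\delta/(v_t\log(t\delta^2))$. A bias proportional to $\delta$ would merely rescale $f$. We therefore exploit the dependence of the logarithm on $\delta$. We place three collinear probes at very unequal distances and make $f$ linear on them. The estimated second derivative then has a positive bias, at almost no cost in the norm of $f$.

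The second difficulty is that the kernel is fixed. We must find points at which small errors in second derivatives add up to a large error in one slope. For Matérn kernels we use thin layers near a hyperplane. For the squared exponential kernel we use a small product grid.

The third difficulty is the initial phase, in which the posterior is strongly correlated. We assume for contradiction that the regret is polynomially smaller than $T$, which forces every probe to be explored. A maximal inequality shows that few probes are explored too much. We can then track the play counts accurately enough to compute the bias.

## 5 Conclusion and Discussion

On general action sets, subpolynomial inflation does not give GP-TS a regret exponent below one for the Matérn kernels considered here, and polynomial inflation makes it suboptimal. Exact GP-TS also fails for the squared exponential kernel.

Our lower bounds concern the worst case over finite subsets of the cube, along a sequence of horizons. They do not decide the case where the action set is the whole cube, nor smaller values of $d$ and $\nu$. They also do not cover GP-UCB, or the growing regularization used for it by Whitehouse et al. (2023).

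## A Preliminaries for Regret Analysis

For a standard Gaussian random walk $S$, the maximal inequality on each dyadic block gives
$$
\mathbb P\Big\{\max_{j\le T}|S(j)|/\sqrt j>z\Big\}\le C(\log T)\,\mathrm e^{-z^2/4}. \tag{3}
$$
Evaluating (1) at $\theta^f$ gives
$$
\max\big\{\|\mu\|_P^2,\ \|\mu-\theta^f\|_V^2\big\}\le1+\sum_xG_x^2. \tag{4}
$$
Controlling the posterior mean by the worst noise statistic of each action, as in (3) and (4), follows Tsuchiya et al. (2020).

The next lemma is a change of measure in the style of Lai and Robbins (1985).

**Lemma 3.** *Let $f,f'$ have norm at most one and agree on $\mathcal X\setminus\mathcal S$. Suppose that $|f-f'|\le3\delta$ on $\mathcal S$, and that every action outside $\mathcal S$ has gap at least $\delta$ under $f'$. Let $t\ge2\delta^{-2}$, and let $E$ be the event that $\mathcal S$ is played fewer than $\delta^{-2}$ times in the first $t$ rounds. Then*
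$$
\mathbb P_f(E)\le C\sqrt{\mathcal R(t)/(\delta t)} .
$$

*Proof.* On $E$, the regret under $f'$ is at least $\delta t/2$. Thus $\mathbb P_{f'}(E)\le2\mathcal R(t)/(\delta t)$. Let $\mathsf L=\mathrm d\mathbb P_f/\mathrm d\mathbb P_{f'}$ on the first $t$ rounds. The variable $\mathsf L^2\exp(-\sum_{s\le t}(f-f')^2(X_s))$ has mean one under $f'$, so $\mathbb E_{f'}[\mathsf L^2\mathbf 1_E]\le\mathrm e^9$. Apply the Cauchy–Schwarz inequality. ∎

The last lemma combines the one-step evolution of the Mahalanobis distance (see, e.g., Tsuchiya et al., 2020) with the Rademacher–Menshov argument.

**Lemma 4.** *For $T\ge2$,*
$$
\mathbb E\sum_i\max_{t\le T}(P\mu_t)_i^2\le C\|P\|\,|\mathcal X|\log^3T .
$$

*Proof.* Put $\sigma_s^2=\phi_{X_s}^\top V_s^{-1}\phi_{X_s}$, $u_s=\phi_{X_s}^\top(\mu_s-\theta^f)$, and $c_s=V_s^{-1}\phi_{X_s}/\sqrt{1+\sigma_s^2}$. The Sherman–Morrison formula gives
$$
\mu_{s+1}-\mu_s=c_s\frac{\eta_s-u_s}{\sqrt{1+\sigma_s^2}},\qquad \sum_sc_sc_s^\top=\sum_s(V_s^{-1}-V_{s+1}^{-1})\preceq P^{-1}.
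$$
The increment of $\|\mu_s-\theta^f\|_{V_s}^2$ is $\eta_s^2-(\eta_s-u_s)^2/(1+\sigma_s^2)$. Its conditional mean is $(\sigma_s^2-u_s^2)/(1+\sigma_s^2)$. Since $\sigma_s^2\le1/N_{X_s}(s)$,
$$
\mathbb E\sum_{s\le T}\frac{u_s^2}{1+\sigma_s^2}\le1+|\mathcal X|(1+\log T).
$$
Fix a partition of the rounds into intervals $I$, and let $\Delta_I$ be the increment of $\mu$ over $I$. The noise terms are martingale differences, and the matrix with columns $P^{1/2}c_s$ has norm at most one. Hence
$$
\mathbb E\sum_I\|\Delta_I\|_P^2\le2\,\mathbb E\sum_s\|c_s\|_P^2+2\,\mathbb E\sum_s\frac{u_s^2}{1+\sigma_s^2}\le C|\mathcal X|\log T.
$$
As $\mu_1=0$, each $\mu_t$ is a sum of $\mathrm O(\log T)$ increments over dyadic intervals. Therefore
$$
\max_t(P\mu_t)_i^2\le C\log T\sum_{I\text{ dyadic}}(P\Delta_I)_i^2 .
$$
Sum over $i$, use $\|P\Delta\|^2\le\|P\|\|\Delta\|_P^2$, and apply the partition bound at each dyadic level. ∎

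## B Construction of the Instance

We work under the assumptions of Theorem 1. Clearly $\mathcal R(T)=\mathrm O(T)$. In Appendices B and C, suppose for contradiction that
$$
\mathcal R(t)\le Ct^{1-\alpha}\quad\text{for all }t, \tag{5}
$$
where $\alpha\in(0,1)$. Fix an integer $p\ge3/\alpha$. For an integer $m\to\infty$, set
$$
t_0=m^p,\quad t_1=m^{4p^2},\quad t_2=t_1^{400},\quad T=t_2^p,\quad \rho=t_2^{-2},\quad L=\log T,\quad H=v_TL .
$$
Then $L\asymp\log m$ and $H=m^{\mathrm o(1)}$. Constants may depend on $k$, $d$, and $p$. All $\mathrm o(1)$ terms are deterministic and uniform over actions and rounds.

### B.1 Amplifying Configurations

A *configuration* consists of a unit vector $e$ and distinct points $x_0,z_1,\dots,z_K\in[-\frac12,\frac12]^d$. Each *site* $z_j$ has a multiplicity $l\in\{1,2,3\}$ and carries the first $l$ of the functionals
$$
g(z_j),\qquad \partial_1g(z_j),\qquad \partial_1^2g(z_j).
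$$
The point $x_0$ carries $g(x_0)$ and $\partial_eg(x_0)$. Let $\Omega$ be the prior precision matrix of all these functionals, and let $\mathcal T$ be the set of sites of multiplicity three. In $\Omega$, the index $*$ refers to $\partial_eg(x_0)$, and $j\in\mathcal T$ refers to $\partial_1^2g(z_j)$.

**Proposition 5.** *For large $m$, there is a configuration with $H^{16}\le K\le m^{\mathrm o(1)}$ and $\|\Omega\|\le m^{\mathrm o(1)}$, together with numbers $\tau_j\ge0$, such that*
$$
\big\|(\tau_j\Omega_{jl}\tau_l)_{j,l\in\mathcal T}\big\|\le1,\qquad \sum_{j\in\mathcal T}\frac{\tau_j|\Omega_{*j}|}{\sqrt{\Omega_{**}}}\ge K^{1/4}H^4. \tag{6}
$$

*Proof for the Matérn kernel.* By restricting to a coordinate subspace, assume $d=6$. Put $s=\nu+3$, and choose an integer $J$ with $5/4<J-\nu<5/2$. For large even $q$, let $\mathcal Z\subset[-\frac14,\frac14]^5$ be the centered grid with $q^5$ points and spacing $h=1/(2q)$. We use it for the coordinates $x^{(2)},\dots,x^{(6)}$.

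For each $z\in\mathcal Z$, take the site $(0,z)$ with multiplicity three and the sites $(ah,z)$, $1\le a\le J-2$, with multiplicity one. Thus $K=(J-1)q^5$.

*Step 1: a function with small data.* Let $\chi$ be smooth, compactly supported, even in $x^{(2)}$, and equal to one on the cube. Define
$$
u(x)=\chi(x)\,x^{(2)}\,(x^{(1)})^2\prod_{a=1}^{J-2}(x^{(1)}-ah).
$$
Then $\|u\|_{\mathcal H}\le C$. All site functionals vanish on $u$ except the second derivatives, which are $\mathrm O(h^{J-2})$. Let $\hat u$ be the minimum-norm function with the same site functionals. Its norm is at most $C$, and it is odd in $x^{(2)}$ by symmetry.

*Step 2: the interpolant is not small.* Using brackets for divided differences in the first coordinate, define
$$
\Lambda(g)=q^{-5}\sum_{z\in\mathcal Z}\operatorname{sign}(z^{(2)})\;g(\cdot,z)[0,0,0,h,\dots,(J-2)h].
$$
This is a combination of site functionals, so $\Lambda(\hat u)=\Lambda(u)=q^{-5}\sum_z|z^{(2)}|\ge c$.

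Fix $s'$ with $\max\{J+\frac12,5\}<s'<s$. We claim that $\Lambda$ is bounded on $\mathsf H^{s'}$ uniformly in $q$. Write $\Lambda(\mathrm e^{\mathrm i\omega\cdot x})=A(\omega_1)D(\omega')$, where $A$ is the divided difference. The integral formula and the recursion for divided differences give
$$
|A(\omega_1)|\le C\min\{|\omega_1|^J,\ h^{2-J}\omega_1^2\}.
$$
The function $|D|$ has period $2\pi/h$ in each coordinate. By Parseval's identity, the integral of $|D|^2$ over a period cell is $(2\pi/h)^5q^{-5}\le C$. Summing over cells,
$$
\int\frac{|A|^2|D|^2}{(1+\|\omega\|^2)^{s'}}\,\mathrm d\omega\le C\int\frac{\omega_1^{2J}\,\mathrm d\omega_1}{(1+\omega_1^2)^{s'}}+Ch^{2s'-2J-1}\sum_{l\in\mathbb Z^5\setminus\{0\}}\|l\|^{5-2s'}\le C .
$$
This proves the claim.

Mollification converges in $\mathsf H^{s'}$ uniformly on bounded subsets of $\mathsf H^s$. So there is a fixed mollifier $\varphi$, of radius at most $1/8$, with $\Lambda(\hat u*\varphi)\ge c$ for all large $q$. On the other hand, $|\Lambda(\hat u*\varphi)|$ is at most the supremum of $|\hat u*\partial_1^J\varphi|$ on the convex hull of the sites. Hence $|\hat u|\ge c$ somewhere in $[-\frac38,\frac38]^6$. The functions $\hat u$ are uniformly Lipschitz. Thus there is $\bar x\in[-\frac12,\frac12]^6$ with $|\hat u(\bar x)|\ge c$ and $|\bar x^{(1)}|\ge c$.

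*Step 3: the choice of $x_0$.* Let $\sigma(x)$ be the prior standard deviation of $g(x)$ given the site functionals. Consider the segment from $\bar x$ to its projection on $\{x^{(2)}=0\}$. It stays a constant distance from the sites, so bumps of a fixed width show that $c\le\sigma\le C$ on it.

The ratio $\hat u/\sigma$ vanishes at one end of the segment and has absolute value at least $c$ at the other. By the mean value theorem, some $x_0$ on the segment satisfies
$$
\big|\partial_2\hat u(x_0)-\hat u(x_0)\,\partial_2\sigma(x_0)/\sigma(x_0)\big|\ge c.
$$
Take $e=e_2$. The expression inside the absolute value is the conditional mean of $\partial_eg(x_0)$, given that $g(x_0)=0$ and that the site functionals agree with $u$. It therefore equals $-\sum_{j\in\mathcal T}\Omega_{*j}\partial_1^2u(z_j)/\Omega_{**}$. Since $\Omega_{**}\ge1/\operatorname{Var}(\partial_eg(x_0))\ge c$,
$$
\sum_{j\in\mathcal T}|\Omega_{*j}|/\sqrt{\Omega_{**}}\ge ch^{2-J}.
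$$

*Step 4: norm bounds.* Consider a sum of disjoint copies of a fixed bump, of width $h$ and with amplitudes $a_j$. Its squared $\mathsf H^s$ norm is at most $Ch^{-2\nu}\sum_ja_j^2$. This follows by scaling for integer Sobolev orders and then by interpolation.

The quadratic form of $\Omega$ is the least squared norm of an interpolant. Hence $\|\Omega\|\le Ch^{-2\nu}$. A unit second derivative needs only amplitude $h^2$, so the block of $\Omega$ indexed by $\mathcal T$ has norm at most $Ch^{4-2\nu}$. With $\tau_j=ch^{\nu-2}$, the first part of (6) holds, and the sum in (6) is at least $cq^{J-\nu}$. As $J-\nu>5/4$, it suffices to take $q\asymp H^C$ for a large constant $C$. ∎

*Proof for the squared exponential kernel.* Changing the amplitude and length scale rescales the points and functionals by constants. So assume $k(x,x')=\mathrm e^{-\|x-x'\|^2/2}$. The configuration below fits in an arbitrarily small fixed cube.

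*Step 1: one dimension.* Let $u_i=i/q^2$ for $0\le i\le q$, so that $\sum_iu_i\le1$. Let $W$ be the inverse Gram matrix of these points for the kernel $\mathrm e^{uu'}$. This kernel differs from the squared exponential one by a bounded diagonal scaling. Its RKHS norm is $\|\sum_la_lu^l\|^2=\sum_ll!\,a_l^2$.

Let $D(g)=\sum_iD_ig(u_i)$ be the divided difference of order $q$. The $l$-th elementary symmetric polynomial of any subset of the nodes is at most $1/l!$. The Lagrange polynomials therefore give $W_{ii}\le3\,q!\,D_i^2$.

Each $D(u^{q+l})$ is a complete symmetric polynomial of the nodes and is at most one. Thus the squared dual norm of $D$ is at most $3/q!$. For $a_i=\operatorname{sign}(D_i)W_{ii}^{-1/2}$, we get
$$
\sum_{i,l}\frac{|W_{il}|}{\sqrt{W_{ii}W_{ll}}}\ge a^\top Wa\ge\frac{q!}{3}\Big(\sum_iD_ia_i\Big)^2\ge\frac{(q+1)^2}{9}.
$$
Hence some row $i_0$ contributes at least $(q+1)/9$. Also $\|W\|\le\operatorname{tr}W\le\mathrm e^{Cq\log q}$.

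*Step 2: the first coordinate.* Fix a small $a>0$. Let $W'$ be the precision matrix of $(g(0),g'(0),g''(0),g(a),g'(a))$ for the one-dimensional squared exponential kernel. We claim $W'_{35}\ne0$.

The fifth column of $W'$ gives the coefficients of a nonzero combination of the five representers, with a triple zero at $0$ and a zero at $a$. If $W'_{35}=0$, this function is $\mathrm e^{-u^2/2}(P_1(u)+P_2(u)\mathrm e^{au})$ with $P_1,P_2$ affine. By Rolle's theorem it has at most three zeros counted with multiplicity, a contradiction.

*Step 3: the product.* Let $\mathcal Z=\{u_0,\dots,u_q\}^{d-1}$ and $\bar z=(u_{i_0},\dots,u_{i_0})$. Take $x_0=(a,\bar z)$ and $e=e_1$. For $z\in\mathcal Z$, use the site $(0,z)$ with multiplicity three and, if $z\ne\bar z$, the site $(a,z)$ with multiplicity two.

Up to diagonal scaling, $\Omega=W'\otimes W^{\otimes(d-1)}$. Put $\tau_j=(|\mathcal Z|\Omega_{jj})^{-1/2}$. The matrix in (6) has trace one, and the sum in (6) is at least $c|\mathcal Z|^{1/2}$. Take $q=\lfloor L/\log^2L\rfloor$. Then $\|\Omega\|\le m^{\mathrm o(1)}$ and $K\asymp|\mathcal Z|\gg H^{16}$, because $d-1>16(\kappa+1)$. ∎

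### B.2 Actions and Rewards

We use actions $x_*,x_0$ and probes $x_1,\dots,x_n$. For positive scales $\delta_*$, $\delta_0=1/m$, and $\delta_1,\dots,\delta_n$, take the coordinates
$$
\theta_*=\frac{g(x_*)-g(x_0)}{\delta_*},\qquad \theta_i=\frac{g(x_i)}{\delta_i}\quad(0\le i\le n).
$$
Let $f$ be the minimum-norm function with $f(x_*)=\delta_*$, $f(x_0)=0$, and $f(x_i)=-\delta_i$ for each probe. Define
$$
\epsilon=n^{-1/2}H^{-3},\qquad b_i=P_{*i}/\sqrt{P_{**}}\quad(0\le i\le n).
$$

**Proposition 6.** *For large $m$, the actions and scales can be chosen with the following properties.*

1. *We have $n=m^{\mathrm o(1)}$, $\|P\|\le\epsilon\le H^{-10}$, $P_{00}\le m^{-2+\mathrm o(1)}$, and $\|f\|_{\mathcal H}\le1/2$.*
2. *We have $\delta_*=\rho m^{\mathrm o(1)}$, and $g(x_*)-g(x_0)$ has prior standard deviation $\mathrm O(\rho)$.*
3. *Each probe is either near, with $\delta_i=m^{-3p+\mathrm o(1)}$, or far, with $\delta_i=m^{-2p+\mathrm o(1)}$.*
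4. *We have $\|b\|^2\le\epsilon$, and for some $w\ge H^2$,*
$$
\sum_{\rm far}b_i=w+\mathrm O(1),\qquad \sum_{\rm near}b_i=-w+\mathrm O(1),\qquad \sum_i|b_i|\le4w+\mathrm O(1).
$$

*Proof.* Take the configuration of Proposition 5, and put $M=\max\{K,\|\Omega\|\}$. After replacing $e$ by $-e$ if necessary, the set $\mathcal T^+=\{j\in\mathcal T:\Omega_{*j}>0\}$ carries at least half of the sum in (6).

Let $r=m^{-p}$. At a site $z_j$ of multiplicity $l$, place probes at $z_j+ue_1$ for the first $l$ values of $u$ in $(r^2,2r^2,r)$. Thus $K\le n\le3K$ and $\epsilon\le H^{-10}$. Give the probe at offset $u$ the scale $\lambda_jru/2$, where
$$
\lambda_j=\tfrac18\sqrt\epsilon\,\tau_j\mathbf 1[j\in\mathcal T^+]+\epsilon M^{-2}.
$$
Set $x_*=x_0+\rho e$ and $\delta_*=\frac18\rho\sqrt{\epsilon/\Omega_{**}}$. Since $\tau_j\le\Omega_{jj}^{-1/2}\le C$, properties 2 and 3 hold.

Replace each derivative in the configuration by the corresponding divided difference, multiplied by two for second derivatives. The space $\mathcal H$ embeds in a Hölder space $C^{2,c}$. Hence each functional changes by $\mathrm O(r^c)$ in dual norm. As $M=m^{\mathrm o(1)}$, the new precision matrix $\Omega'$ satisfies $\|\Omega'-\Omega\|\le m^{-c}$.

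The new functionals form a vector $\mathsf D\theta$, and $P=\mathsf D^\top\Omega'\mathsf D$. The rows of $\mathsf D$ are as follows.

- The row $*$ gives $(\delta_*/\rho)\theta_*$.
- The row $j\in\mathcal T$ has coefficients $\lambda_j(1,-2,1)+\mathrm O(r)$ on the three probes of that site.
- All other rows have coefficients $\mathrm O(1/m)$.

Let $\mathsf D_0$ keep only the row $*$ and the coefficients $\lambda_j(1,-2,1)$. Then $\|P-\mathsf D_0^\top\Omega\mathsf D_0\|\le m^{-c}$, and (6) gives
$$
\|\Omega^{1/2}\mathsf D_0\|\le\tfrac18(1+\sqrt6)\sqrt\epsilon+\sqrt{6M}\,\epsilon M^{-2}\le\tfrac12\sqrt\epsilon .
$$
Thus $\|P\|\le\epsilon$. The coordinate $\theta_0$ enters only through $g(x_0)=\theta_0/m$, so $P_{00}\le2M/m^2$. All probe coordinates of $\theta^f$ equal $-1$, so $\mathsf D_0\theta^f$ vanishes outside the row $*$. Hence $\|\theta^f\|_P^2\le\epsilon+(n+1)m^{-c}\le1/4$. This proves property 1.

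Next, $\|b\|^2\le(P^2)_{**}/P_{**}\le\epsilon$. Up to an error of $\ell_1$ norm $\mathrm O(1)$, the vector $b$ equals $w_j(1,-2,1)$ on the probes of each $j\in\mathcal T^+$ and vanishes elsewhere, where
$$
w_j=\tfrac18\sqrt\epsilon\,\tau_j\Omega_{*j}/\sqrt{\Omega_{**}} .
$$
By (6), $w=\sum_jw_j\ge cH^{5/2}\ge H^2$. ∎

## C Regret Analysis of GP-TS

We run GP-TS on the instance of Proposition 6. "With high probability" means with probability $1-\mathrm o(1)$. Unless indicated otherwise, $i$ ranges over the probes.

### C.1 Good Events

Let $\pi_i(t)$ be the conditional probability of playing probe $i$ in round $t$. Put
$$
A_i(t)=\sum_{s<t}\pi_i(s),\qquad U_i(t)=\delta_i\sqrt{N_i(t)} .
$$
For the *pair* $\{x_0,x_*\}$, write $N_\circ=N_0+N_*$ and $B_\circ=B_0+B_*$. Let $\bar G=\sqrt{8\log(nL)}$, so that $\bar G=\mathrm o(\sqrt L)$.

**Lemma 7.** *With high probability, the following hold for all $j,t\le T$ and all actions.*

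1. *$|S_x(j)|\le\bar G\sqrt j$ and $|B_\circ|\le\sqrt{8N_\circ\log L}$.*
2. *$|U_i-\delta_i\sqrt{A_i}|\le1/H$.*
3. *For $t>t_0$, $N_\circ\ge m^2$. For $t>t_1$, $N_\circ\ge m^{8p}$ and $U_i\ge1$.*

*Proof.* Item 1 follows from (3). Freedman's inequality, with a union bound over rounds, probes, and dyadic variance levels, gives $|N_i-A_i|\le C\sqrt{L(A_i+L)}$. Hence $|\sqrt{N_i}-\sqrt{A_i}|\le C\sqrt L$, which implies item 2.

For item 3, apply Lemma 3 and (5). For the pair, raise both rewards by $\delta\in\{m^{-1},m^{-4p}\}$ and use the time $\delta^{-p}$. For probe $i$, raise its reward by $3\delta_i$ and use the time $t_1$. Each alternative changes one coordinate of $\theta^f$ by at most three, so its norm is at most $1/2+3\sqrt\epsilon\le1$. Each failure probability is $\mathrm O(1/m)$. ∎

From now on we work on this event. Call a draw *typical* if, for all actions $x$ and coordinates $l$,
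$$
|Z_x|\le3\sqrt L,\qquad \max\{|\xi^P_l|,|(PV^{-1}\xi)_l|\}\le3\sqrt{LP_{ll}},
$$
$$
\|\xi\|_{V^{-1}}\le3\sqrt{(n+2)L},\qquad \Big|\sum_i\frac{b_iZ_i}{\max\{U_i,1\}}\Big|\le3\sqrt{\epsilon L}.
$$
Since $PV^{-1}P\preceq P$, a draw is atypical with conditional probability at most $T^{-4}$. In particular, all $T$ draws are typical with high probability.

For a typical draw, (4) gives $\|\tilde\theta\|_P\le m^{\mathrm o(1)}$. Consequently,
$$
|g_t(x)|\le m^{\mathrm o(1)},\quad |g_t(x_*)-g_t(x_0)|\le\rho m^{\mathrm o(1)},\quad \max\{|(P\tilde\theta)_0|,|F_0|\}\le1,\quad |F_i-(P\mu)_i|\le6\sqrt{H\epsilon}. \tag{7}
$$
The probe coordinates of (2) read
$$
\frac{g_t(x_i)}{\delta_i}=-1+\frac{G_i+\sqrt vZ_i}{U_i}-\frac{F_i}{U_i^2}. \tag{8}
$$
Let $\bar g$ and $\bar f\in[0,\delta_*]$ be the averages of $g_t$ and $f$ over the pair, weighted by $N_0$ and $N_*$. For $t>t_0$, coordinate $0$ of (2) gives
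$$
|\bar g-\bar f|\le C\sqrt{H/N_\circ}. \tag{9}
$$

For $t>t_1$, evaluate (1) at the vector obtained from $\theta^f$ by adding $G_i/U_i$ to each probe coordinate. The probe residuals vanish, so $\|\mu\|_P\le C\bar G(1+\sqrt{\epsilon n})$. Hence $\|P\mu\|\le\sqrt\epsilon\|\mu\|_P\le H^{-2}$. With (7) and (9), every typical draw after round $t_1$ satisfies
$$
|F_i|\le1/H,\qquad \sum_i|b_iF_i|\le1,\qquad \max\{|g_t(x_0)|,|g_t(x_*)|\}\le\min_i\delta_i/m. \tag{10}
$$

### C.2 Analysis of the Initial Phase

Let $\mathcal B$ be the set of probes with $U_i(t_1+1)^2>101\,v_{t_1}\log t_1$.

**Lemma 8.** *With high probability, $\sum_{i\in\mathcal B}|b_i|\le1$.*

*Proof.* Call a round *$\delta$-low* if $\max_{\mathcal X}g_t\le-\delta$. We first bound the number of such rounds, using the comparison with the best action of Agrawal and Goyal (2013).

Given the history, $\operatorname{Cov}(\xi,\tilde\theta)=\sqrt v\,I$. Thus $\Xi=\xi_0/\sqrt{V_{00}}$ is standard normal and independent of the sampled probe values. Moreover,
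$$
\delta_0N_\circ(\bar g-\bar f)=\delta_0B_\circ-(P\tilde\theta)_0+\sqrt{vV_{00}}\,\Xi .
$$
After round $t_0$ we have $V_{00}\ge\delta_0^2N_\circ\ge1$. For a typical draw, the event $\Xi\ge\sqrt{8\log L}+1$ therefore implies $\bar g\ge0$. This event has probability at least $L^{-5}$.

Consider the successive rounds after $t_0$ in which all sampled probe values are negative. They include all low rounds after $t_0$. Along them, the events above are independent trials, and each success with a typical draw results in a play of the pair. By (9), no typical round is $\delta$-low once $N_\circ\ge CH\delta^{-2}$. A Chernoff bound now shows that, with high probability, there are at most $CH^6\delta^{-2}$ rounds that are $\delta$-low, simultaneously for all dyadic $\delta\in[m^{-4p},m^{-p}]$.

Let $\mathcal B_1=\{i:\max_{t\le T}|(P\mu_t)_i|>1\}$. By Lemma 4 and Markov's inequality, $|\mathcal B_1|\le\epsilon nH^4$ with high probability. Also with high probability, all $|Z_i|$ are at most $2\sqrt{\log t_1}$ up to round $t_1$.

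Suppose that $i\notin\mathcal B_1$ and $U_i^2\ge100\,v_{t_1}\log t_1$ in a round $t\le t_1$. Then (7) and (8) give $g_t(x_i)\le-\delta_i/2$. So each probe in $\mathcal B\setminus\mathcal B_1$ is played in at least $\delta_i^{-2}$ rounds that are $\delta_i/2$-low. Grouping the scales dyadically gives $|\mathcal B\setminus\mathcal B_1|\le CH^7$. Finally,
$$
\sum_{i\in\mathcal B}|b_i|\le\sqrt{\epsilon|\mathcal B|}\le\sqrt{\epsilon^2nH^4+C\epsilon H^7}\le1.\qquad∎
$$

### C.3 Analysis of the Play Counts

Let $\ell_i(t)=\log(t\delta_i^2)$. Define deterministic counts by
$$
\bar N_i(t_1+1)=\delta_i^{-2},\qquad \bar N_i(t+1)=\bar N_i(t)+Q\big(\beta_i(t)/\sqrt{v_t}\big),\qquad \beta_i=\delta_i\sqrt{\bar N_i}.
$$

**Lemma 9.** *For $t\in[t_1^{200},T]$, every probe satisfies $\beta_i(t)^2=(2+\mathrm o(1))v_t\ell_i(t)$. If $i\notin\mathcal B$, the same holds for $U_i(t)^2$, and*
$$
\Big(1-\frac1m\Big)Q\Big(\frac{U_i-G_i+2/H}{\sqrt{v_t}}\Big)-T^{-4}\le\pi_i\le Q\Big(\frac{U_i-G_i-2/H}{\sqrt{v_t}}\Big)+T^{-4}. \tag{11}
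$$

*Proof.* Consider a typical draw after round $t_1$. By (8) and (10), probe $i$ beats both actions of the pair if
$$
\sqrt vZ_i>(1+1/m)U_i-G_i+1/H,
$$
and it loses to both if $\sqrt vZ_i<(1-1/m)U_i-G_i-1/H$. Let $q_i^-\le q_i^+$ be the probabilities that $\sqrt vZ_i$ exceeds these two levels. Independence of the $Z_i$ gives
$$
q_i^-\Big(1-\sum_lq_l^+\Big)-T^{-4}\le\pi_i\le q_i^++T^{-4},\qquad \sum_l\pi_l\ge q_i^--T^{-4}. \tag{12}
$$

*Upper bound.* Fix $a\in(0,1)$ and $t\in[t_1^{10},T]$. In any round $s\in(t_1,t)$ with $\delta_i^2A_i(s)\ge(2+a)v_t\ell_i(t)$, we have $q_i^+\le\mathrm e^{-\ell_i(t)}=1/(t\delta_i^2)$. Therefore
$$
\delta_i^2A_i(t)\le\max\big\{\delta_i^2A_i(t_1+1),\ (2+a)v_t\ell_i(t)\big\}+2.
$$
It follows that $\sum_lA_l(T)\le2t_1$. For $i\notin\mathcal B$ and $t\ge t_1^{200}$, the second entry of the maximum is the larger one.

*Competition among probes.* In each of the $\lfloor t/L\rfloor$ rounds $s$ preceding $t$, regularity gives $v_s\ge(1-1/L)v_t$. If $U_i(t)^2\le v_t\log t$, then $q_i^-\ge t^{-2/3}$ in all these rounds. By (12), this contradicts $\sum_lA_l(T)\le2t_1$. Thus $q_i^+\le t^{-1/3}$ for all $i$ and all $t\in[t_1^{10},T]$, and so $\sum_lq_l^+\le1/m$.

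*Lower bound.* Suppose that $t\ge t_1^{200}$ and $U_i(t)^2\le(2-a)v_t\ell_i(t)$. In the same preceding rounds, (12) now gives $\pi_i\ge\mathrm e^{-(1-a/3)\ell_i(t)}$. Then $\delta_i^2A_i(t)\ge\mathrm e^{a\ell_i(t)/3}/(2L)\gg H$, which contradicts Lemma 7.

As $a$ is arbitrary, the estimate for $U_i$ follows. The same upper and lower arguments apply to $\bar N_i$, with $G_i=0$. Finally, (11) follows from (12), because $U_i/m\le1/H$ for $i\notin\mathcal B$. ∎

Choose a deterministic $\zeta\to0$ so slowly that $\zeta^2$ bounds $\bar G/\sqrt L$ and $(\log H)/L$. We also require it to bound $|N_i/\bar N_i-1|$ and $|A_i/\bar N_i-1|$ for $i\notin\mathcal B$ in the range of Lemma 9. In particular, $\zeta\ge L^{-1/4}$. Define
$$
\Gamma_i(t)=\frac{S_i(\lceil\bar N_i(t)\rceil)}{\sqrt{\lceil\bar N_i(t)\rceil}},\qquad \omega_i(t)=\max_{j:\,|j/\bar N_i(t)-1|\le2\zeta}\Big|\frac{S_i(j)}{\sqrt j}-\Gamma_i(t)\Big| .
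$$
These variables depend only on the noise sequence of probe $i$.

**Lemma 10.** *For $t\in[t_2,T]$ and $i\notin\mathcal B$, we have $|U_i(t)-\beta_i(t)-\Gamma_i(t)|\le\omega_i(t)+3\zeta$.*

*Proof.* Drop the index $i$, and write $\beta,\Gamma,\omega$ for the values at $t$. Let $s_0$ be the first round with $\bar N(s_0)\ge(1-\zeta)\bar N(t)$. Lemma 9 gives $s_0>t_1^{200}$, and $\beta-\beta(s_0)\ge\zeta\beta/3$. For $s\in[s_0,t]$, we have $|G(s)-\Gamma|\le\omega$ and $\beta(s)/v_s\ge cL/\beta$.

Put
$$
D_s=\delta\sqrt{A(s)}-\beta(s),\qquad h_s=\beta(s+1)-\beta(s),\qquad \bar\pi_s=Q(\beta(s)/\sqrt{v_s}).
$$
Then $\bar\pi_s\ge T^{-2}$, $|D_s|\le\zeta^2\beta$, and $|D_{s+1}-D_s|\le\delta^2$. Moreover,
$$
D_{s+1}-D_s=h_s\Big(\chi_s\frac{\pi(s)}{\bar\pi_s}-1\Big),\qquad \chi_s=\frac{\beta(s+1)+\beta(s)}{\beta(s+1)+\beta(s)+D_{s+1}+D_s}.
$$
Fix a sign, and let $E_s=\pm(D_s-\Gamma)-\omega-3/H$. Then $E_s\le C\zeta^2\beta$.

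Suppose $E_s\ge\zeta$, and put $y=LE_s/\beta\ge m^{-\mathrm o(1)}$. Since $|D_s|\le E_s+3\bar G+1=\mathrm o(LE_s)$, we have $|\log\chi_s|=\mathrm o(y)$. Combine (11) with the inequality $Q(z+h)\le\mathrm e^{-zh}Q(z)$ for $z,h\ge0$. This gives
$$
\frac{\pi(s)}{\bar\pi_s}\le\mathrm e^{-cy}+T^{-2}\quad\text{for the sign }+,\qquad \frac{\pi(s)}{\bar\pi_s}\ge\Big(1-\frac1m\Big)\mathrm e^{cy}-T^{-2}\quad\text{for the sign }-.
$$
In both cases,
$$
E_{s+1}-E_s\le-ch_s\min\{1,LE_s/\beta\}\qquad\text{whenever }E_s\ge\zeta. \tag{13}
$$

The concave function $\psi(x)=x+(\beta/L)\log x$ satisfies $\psi'(x)\min\{1,Lx/\beta\}\ge1$. If $E_s\ge\zeta$ throughout $[s_0,t]$, then (13) makes $\psi(E_s)$ decrease by at least $c\zeta\beta$. But $\beta\le2\sqrt H$, so $\psi$ varies by only $\mathrm O(\zeta^2\beta)$ on $[\zeta,C\zeta^2\beta]$.

Hence $E_s<\zeta$ for some $s\in[s_0,t]$. From then on, (13) keeps $E_s\le\zeta+\delta^2$. Using both signs and item 2 of Lemma 7 proves the claim. ∎

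### C.4 Analysis of the Bias

**Lemma 11.** *With high probability, $\sum_ib_iG_i(t)/U_i(t)\ge cH$ for all $t\in[t_2,T]$.*

*Proof.* Fix $t$, and define
$$
I_i=\frac{S_i(\min\{N_i,\lfloor2\bar N_i\rfloor\})}{\delta_i\bar N_i}.
$$
The numbers $\bar N_i=\bar N_i(t)$ are deterministic. So $\sum_ib_iI_i$ is the terminal value of a martingale with conditionally Gaussian increments and total conditional variance at most $2\sum_ib_i^2/\beta_i^2\le2\epsilon$. Its absolute value is at most one, except with probability $T^{-2}$.

For $i\notin\mathcal B$, we have $I_i=G_iU_i/\beta_i^2$ and $|G_i-\Gamma_i|\le\omega_i$. Lemma 10 gives
$$
\frac{G_i}{U_i}-I_i=-\Big(1+\frac{\beta_i}{U_i}\Big)\frac{G_i(U_i-\beta_i)}{\beta_i^2}=\frac{-2\Gamma_i^2+\mathrm O(\varrho_i)}{\beta_i^2},
$$
where $\varrho_i=\zeta(1+\Gamma_i^2)+\omega_i(|\Gamma_i|+\omega_i)$.

For $i\in\mathcal B$, each of $G_i/U_i$, $I_i$, and $\Gamma_i^2/\beta_i^2$ is $\mathrm O(\bar G)$. By Lemma 8, we may use the last display for all probes, at a total cost of $\mathrm O(\sqrt H)$ in the weighted sum.

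The pairs $(\Gamma_i,\omega_i)$ are independent across probes, and $\Gamma_i$ is standard normal. By Lévy's maximal inequality, $\omega_i$ has sub-Gaussian norm $\mathrm O(\sqrt\zeta)$. Thus $\Gamma_i^2$ and $\varrho_i$ have bounded subexponential norms, with means $1$ and $\mathrm o(1)$, respectively.

The weights $b_i/\beta_i^2$ have Euclidean norm at most $\sqrt\epsilon\le L^{-5}$. By Bernstein's inequality, the sums $\sum_ib_i\Gamma_i^2/\beta_i^2$ and $\sum_i|b_i|\varrho_i/\beta_i^2$ are within one of their means, except with probability $T^{-2}$. A union bound over $t$ gives, with high probability,
$$
\sum_i\frac{b_iG_i}{U_i}=-2\sum_i\frac{b_i}{\beta_i^2}+\mathrm o\Big(\sum_i\frac{|b_i|}{\beta_i^2}\Big)+\mathrm O(\sqrt H).
$$
By Lemma 9 and Proposition 6, the right side equals
$$
\frac w{v_t}\left(\frac1{\log t-6p\log m}-\frac1{\log t-4p\log m}+\mathrm o\Big(\frac1L\Big)\right)+\mathrm O(\sqrt H).
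$$
The difference of the two fractions is at least $2p\log m/L^2\ge c/L$. Since $w\ge H^2$ and $v_tL\le H$, the lemma follows. ∎

### C.5 Proof of Theorem 1

Assume that the events of Lemmas 7 and 11 hold and that all draws are typical. We show by induction that $x_*$ is not played in any round $t\in[t_2,T]$. The induction hypothesis gives $N_*(t)\le t_2$.

Property 2 of Proposition 6 implies $P_{**}\ge m^{-\mathrm o(1)}$. Coordinate $*$ of (2), together with (7), gives
$$
|F_*|\le\delta_*t_2m^{\mathrm o(1)}\le\sqrt{P_{**}} .
$$
Hence $|(P\tilde\theta)_*|\le(1+3\sqrt H)\sqrt{P_{**}}$. Also $|(P\theta^f)_*|\le\sqrt{P_{**}}$ by the Cauchy–Schwarz inequality. Subtracting,
$$
\sqrt{P_{**}}\,(\tilde\theta_*-1)=-b_0\tilde\theta_0-\sum_ib_i(\tilde\theta_i+1)+\mathrm O(\sqrt H).
$$
Substitute (8). The terms involving $\tilde\theta_0$ and $F_i$ total $\mathrm O(1)$ by (10). The terms involving $Z_i$ total $\mathrm O(1)$ because the draw is typical. Lemma 11 now yields
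$$
\sqrt{P_{**}}\,\tilde\theta_*\le-cH+\mathrm O(\sqrt H)<0 .
$$
So $g_t(x_*)<g_t(x_0)$, which completes the induction.

Every action other than $x_*$ has gap at least $\delta_*$. For large $m$, therefore,
$$
\mathcal R(T)\ge\tfrac12\delta_*(T-t_2)=T\,t_2^{-2}\,m^{\mathrm o(1)}.
$$
But (5) gives $\mathcal R(T)\le CT\,t_2^{-3}$, a contradiction. Thus (5) fails for every $\alpha\in(0,1)$. ∎

## D Proof of Theorem 2

If $v_t=t^{\mathrm o(1)}$, apply Theorem 1. Otherwise, there is $\gamma\in(0,1)$ with $v_t\ge t^\gamma$ for infinitely many $t$. For these $t$, put
$$
\delta=t^{-(1-\gamma/2)\nu/(2\nu+d)} .
$$
The exponent of $\delta t$ exceeds $(\nu+d)/(2\nu+d)$. So it suffices to refute $\mathcal R(2t)=\mathrm o(\delta t)$ along this sequence. Suppose that it holds.

Let $\mathcal X$ consist of $x_0=(-1,\dots,-1)$ and a grid in $[0,1]^d$ with spacing $C\delta^{1/\nu}$. The grid has $K\asymp\delta^{-d/\nu}$ points, so $t\delta^2/K\asymp t^{\gamma/2}$. Let $f$ be a fixed-width bump with $f(x_0)=\delta$ that vanishes on the grid. Use the function values as coordinates.

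For large $C$, raising one grid value by $2\delta$ changes the norm by at most $1/2$. In particular, $P_{xx}\le\delta^{-2}$ on the grid. By Lemma 3, Markov's inequality, and (3), the following hold with probability $1-\mathrm o(1)$ in all rounds $s\in(t,2t]$:

- at least $3K/4$ grid points have $N_x\ge\delta^{-2}$;
- $N_{x_0}\ge t/2$;
- $\sum_xG_x^2\le CK\log t$.

By (4), $\sum_xN_x(\mu_s(x)-f(x))^2\le CK\log t$. Thus $|\mu_s(x_0)|\le2\delta$, and at most $K/4$ grid points have $N_x\mu_s(x)^2>4C\log t$. At most $K/4$ grid points have $N_x>8t/K$. Consequently, some grid point $x$ satisfies
$$
|\mu_s(x)|\le C\delta\sqrt{\log t},\qquad N_x\le8t/K .
$$

Given the history, $g_s(x)-g_s(x_0)$ is Gaussian with mean at least $-C\delta\sqrt{\log t}$. Its variance is at least the conditional variance of $g_s(x)$ given all other sampled values, which is
$$
\frac{v_s}{N_x+P_{xx}}\ge c\,\delta^2t^{\gamma/2}.
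$$
The difference is therefore positive with conditional probability at least $1/3$, and in that case a grid point is played. Summing over $s$ gives $\mathcal R(2t)\ge c\delta t$, a contradiction. ∎
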